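\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{proposition}[mythm]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[mythm]{Definition}
\newtheorem{example}[mythm]{Example}
\newtheorem{myrem}[mythm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Hh}{\mathcal{H}_{d,\Gamma}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\hphi}{\widehat{\varphi}}

\title{A Short Proof of the Oracle Inequality for\\ Quasiconvex Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

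\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the sharp oracle inequality of Mukherjee, Patra, Johnson and Morita for the least squares estimator (LSE) of a quasiconvex regression function. The entropy bound for convex sets and the chaining inequality behind the original argument are replaced by one induction over dyadic cubes, whose only probabilistic input is the Efron--Stein inequality. We obtain the same rates in every dimension $d\ge2$, under a weaker tail condition on the covariates and with two moments on the errors. One hypothesis of the original statement needs a correction: the conditional moment assumed to be bounded must be the second one. We show by example that the inequality is false otherwise.
\end{abstract}

\section{Introduction}\label{sec:intro}

Economic theory rarely supplies a formula for a production function, but it does restrict its shape. More input should not give less output, and the input bundles that reach a given output should form a convex set. After a change of sign, these axioms say that the function is decreasing and quasiconvex.

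Suppose that $(\bm X_1,Y_1),\ldots,(\bm X_n,Y_n)$ are independent copies of a pair $(\bm X,Y)\in\R^d\times\R$ with
\begin{equation}\label{eq:model}
Y=\varphi(\bm X)+\varepsilon,\qquad \E(\varepsilon|\bm X)=0.
\end{equation}
Let $\Hh$ be any nonempty class of quasiconvex functions from $\R^d$ to $[-\Gamma,\Gamma]$. Its members need not be monotone, and it need not contain $\varphi$. The LSE is a measurable choice of
\begin{equation}\label{eq:lse}
\hphi\in\operatorname*{arg\,min}_{h\in\Hh}\ \sum_{i=1}^n\big(Y_i-h(\bm X_i)\big)^2 .
\end{equation}
\citet{MPJM} introduced this estimator. Their main theoretical result (Theorem~5.1 there) bounds its excess risk by a multiple of $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{-2/(d+1)}$, according as $d=2$, $d=3$ or $d\ge4$.

The difficult part of that result is a bound on the empirical process indexed by convex sets. For bounded, compactly supported densities and $d\ge3$, \citet{Stute} found the order of this process up to a logarithm. \citet{KDR} and \citet{Han} removed the logarithm for $d\ge4$, by combining the entropy bound of \citet{Bronshtein} with chaining with bracketing. \citet{MPJM} quote the theorems of Bronshtein and Han, build brackets for weighted indicators on unbounded domains, and use symmetrization and contraction to handle the squared loss. Maximal inequalities designed for heavy-tailed heteroscedastic errors \citep{KP,DLX} also take an entropy bound as their input.

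\subsection{Our contributions}

We prove the oracle inequality without entropy bounds, exponential inequalities, truncation, symmetrization or contraction. A convex set is first written as a signed sum of $3^d$ sets, each of which is the whole space or the epigraph of a Lipschitz convex function. The maximum of the process over such epigraphs is then bounded by cutting the base cube into $2^{d-1}$ equal cubes and applying induction. Chaining refines all locations at once, so it meets maxima of exponentially many variables. We refine one cube at a time, so each maximum involves a number of variables that depends only on $d$, and a variance bound controls it. The proof also relaxes the tail exponent of the design from $r>(d^2+1)/(d-1)$ to $r>d$. Separately, we show that the moment assumption printed in \citet{MPJM} is insufficient.

Several ingredients have a history. The reduction to level sets is used by \citet{CDSS}, \citet{KDR}, \citet{Han} and \citet{MPJM}; we apply it directly to the loss. Sums of local affine approximation errors appear in \citet{Dorronsoro} and \citet{Jones}, and our estimate for them is akin to quadrature bounds for convex functions \citep{KNP}. Rounding a local approximation to one of boundedly many values goes back to \citet{KT}. Recursive optimization of a penalized criterion over dyadic cubes is used by \citet{Donoho}, and subdivision and the Efron--Stein inequality are standard tools for Euclidean functionals \citep{Steele}. We have not seen these combined as in Lemma~\ref{lem:induction}, which is the main step.

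\subsection{Organization}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the theorem and discusses its assumptions, and Section~\ref{sec:future} lists some remaining questions. The complete proof occupies Sections~\ref{sec:proof} and~\ref{sec:lemmas} of the supplement. Section~\ref{sec:example} verifies the counterexample and is not needed for the theorem.

\section{Notations and definitions}\label{sec:notation}

Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\vol$ is Lebesgue measure in the relevant dimension. The laws of $(\bm X,Y)$ and $\bm X$ are $P$ and $P_{\bm X}$, and $\p_n$ is the empirical measure of the sample. Constants such as $C_d$ and $C_{d,r}$ depend only on their subscripts and may change from line to line.

\begin{mydef}
A function $h:\R^d\to\R$ is quasiconvex if $\{\bm x:h(\bm x)\le t\}$ is convex for every $t\in\R$.
\end{mydef}

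The risk of $h$ and the rate of interest are
\[
\Rc(h):=\int(h-\varphi)^2\,\mathrm dP_{\bm X},\qquad
\rho_n:=\begin{cases}n^{-1/2},&d=2,\\ n^{-1/2}\log n,&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}
\]

\section{Asymptotic properties of the LSE}\label{sec:main}

The following finite sample bound is proved in Section~\ref{sec:proof}.

\begin{mythm}[Sharp oracle inequality]\label{thm:main}
Let $d\ge2$ and $n\ge2$. In model~\eqref{eq:model}, let $\bm X$ have a Lebesgue density $f$ with
\begin{equation}\label{eq:tail}
f(\bm x)\le C_f(1+\|\bm x\|)^{-r}\quad\text{for some }r>d,
\end{equation}
and let $\|\varphi\|_\infty$ and $\sigma^2:=\|\E(\varepsilon^2|\bm X)\|_\infty$ be finite. Then
\begin{equation}\label{eq:main}
\E\,\Rc(\hphi)\le\inf_{h\in\Hh}\Rc(h)+C_{d,r}\,C_f\,\Gamma\big(\Gamma+\sigma+\|\varphi\|_\infty\big)\,\rho_n .
\end{equation}
\end{mythm}

If $r>(d^2+1)/(d-1)$, as in \citet{MPJM}, then \eqref{eq:tail} also holds with exponent $d+1$. The constant $C_{d,r}$ may then be replaced by $C_d$, and \eqref{eq:main} is their inequality. The bound applies to every minimizer in~\eqref{eq:lse}, so we do not need $\varepsilon$ to have a density.

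\begin{myrem}[Assumptions in Theorem~\ref{thm:main}]\label{rem:assump}
The errors may depend on the covariates and need no moment beyond the second. If they are independent of the covariates, then $\sigma^2=\var(\varepsilon)$.

The statement in \citet{MPJM} asks that $\var(\varepsilon)$ and $\|\E(\varepsilon|\bm X)\|_\infty$ be finite. The latter quantity is zero by~\eqref{eq:model}, and their bracketing lemma uses $\|\E(|\varepsilon|\,|\bm X)\|_\infty$ in its place. Neither reading suffices, as the next example shows. The gap is that Theorem~2.1 of \citet{Han}, which concerns uniformly bounded classes, is applied to the functions $\varepsilon\one_K(\bm X)$. We therefore read the assumption with $\varepsilon^2$ inside the conditional expectation, which is condition (CVar) of \citet{KP}. For the effect of unbounded conditional variances in other models, see \citet{HW}, \citet{Baraud} and \citet{LN}.
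\end{myrem}

\begin{example}[Unbounded conditional variance]\label{ex:counter}
Let $d\ge2$ and $\gamma>2/(d+3)$. Take $\varphi=0$, let $\bm X$ be uniform on the unit ball, and let $\mathcal H_{d,1}$ consist of all quasiconvex functions bounded by $1$. In Section~\ref{sec:example} we construct an error $\varepsilon$ with a continuous density, not depending on $n$, such that
\[
\E(\varepsilon|\bm X)=0,\qquad \E(|\varepsilon|\,|\bm X)\le2,\qquad\var(\varepsilon)<\infty,
\]
and yet $\E\,\Rc(\hphi)\ge cn^{-\gamma}$ for some $c>0$ and all $n$. For $\gamma$ close to $2/(d+3)$, this gives $\E\,\Rc(\hphi)/\rho_n\to\infty$ in a well-specified model.
\end{example}

\section{Future work}\label{sec:future}

Our argument does not decide whether the power of the logarithm can be lowered when $d=3$. Its constants also grow much faster with $d$ than those that \citet{KDR} obtain for the ball, and it would be useful to improve them. Finally, Lemma~\ref{lem:induction} makes no use of convexity, so it may apply to other shape constraints.

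\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

\begin{center}
\textbf{\large Supplement to ``A Short Proof of the Oracle Inequality for Quasiconvex Least Squares''}
\end{center}

\noindent\textbf{Summary.} Section~\ref{sec:proof} deduces Theorem~\ref{thm:main} from a maximal inequality for convex sets, which is proved in Section~\ref{sec:lemmas}. Section~\ref{sec:example} treats Example~\ref{ex:counter}. The one result that we quote is the Efron--Stein inequality \citep[Theorem~3.1]{BLM}: if $Z,Z^{(1)},\ldots,Z^{(n)}$ are square integrable functions of $n$ independent variables and $Z^{(i)}$ does not depend on the $i$th variable, then
\begin{equation}\label{eq:ES}
\var(Z)\le\sum_{i=1}^n\E\big(Z-Z^{(i)}\big)^2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $m:=d-1$. The function $\psi(v):=\min\{v,\sqrt v\}$ is increasing, concave and subadditive on $[0,\infty)$. Let
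\[
\Psi(\lambda):=\sum_{j\ge0}2^{mj}\,\psi\big(2^{-(m+2)j}\lambda\big)=\sum_{j\ge0}\min\big\{4^{-j}\lambda,\ 2^{(d-3)j/2}\sqrt\lambda\big\}.
\]
For $a\ge0$ and $n\ge2$ we have
\begin{equation}\label{eq:Psi}
\Psi(a\lambda)\le\max\{a,\sqrt a\}\,\Psi(\lambda)\qquad\text{and}\qquad\Psi(n)\le C_d\,n\rho_n .
\end{equation}
The first bound holds term by term. For the second, use the second entry of the minimum when $2^j\le n^{1/(d+1)}$ and the first entry otherwise.

Given independent copies $(\bm X_i,\xi_i)$ of a pair $(\bm X,\xi)\in\R^d\times\R$, define the centered random signed measure
\[
\nu_\xi(A):=\sum_{i=1}^n\xi_i\one_A(\bm X_i)-n\,\E\big[\xi\one_A(\bm X)\big].
\]
Throughout, $\sup_K$ runs over all convex subsets of $\R^d$.

\begin{proposition}\label{prop:convex}
If \eqref{eq:tail} holds and $\E(|\xi|^p\,|\bm X)\le\theta$ for $p=1,2$, then
\[
\E\sup_K\nu_\xi(K)\le C_{d,r}\,\Psi(C_f\theta n).
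\]
\end{proposition}

We prove this in the next section and now derive the theorem. For $h\in\Hh$, let
\begin{equation}\label{eq:layer}
F_h(\bm x,y):=(y-\Gamma)^2-(y-h(\bm x))^2=2\int_{-\Gamma}^{\Gamma}(t-y)\,\one\{h(\bm x)\le t\}\,\mathrm dt .
\end{equation}
Fix $h\in\Hh$. By~\eqref{eq:model}, $\Rc(\hphi)-\Rc(h)=PF_h-PF_{\hphi}$, and by~\eqref{eq:lse}, $\p_nF_h\le\p_nF_{\hphi}$. Hence
\[
\Rc(\hphi)-\Rc(h)\le(\p_n-P)F_{\hphi}-(\p_n-P)F_h .
\]
The last term has mean zero. Since the sets $\{\hphi\le t\}$ are convex, \eqref{eq:layer} gives
\begin{equation}\label{eq:basic}
\E\,\Rc(\hphi)-\Rc(h)\le\frac2n\int_{-\Gamma}^{\Gamma}\E\sup_K\nu_{t-Y}(K)\,\mathrm dt .
\end{equation}
Let $s:=\Gamma+\sigma+\|\varphi\|_\infty$. For $|t|\le\Gamma$, Proposition~\ref{prop:convex} applies to $\xi=(t-Y)/s$ with $\theta=1$. By~\eqref{eq:Psi}, the right side of~\eqref{eq:basic} is therefore at most $C_{d,r}\max\{C_f,\sqrt{C_f}\}\,\Gamma s\rho_n$. As $f$ integrates to one, $C_f$ is bounded below in terms of $d$ and $r$, so $\sqrt{C_f}\le C_{d,r}C_f$. Taking the infimum over $h$ proves~\eqref{eq:main}.\qed

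\section{Necessary lemmas for Section~\ref{sec:proof}}\label{sec:lemmas}

In the three lemmas below we write $\nu=\nu_\xi$ and assume that $\bm X$ has a density and that, for some $\lambda>0$,
\begin{equation}\label{eq:M}
n\,\E\big[|\xi|^p\one_A(\bm X)\big]\le\lambda\,\vol(A)\qquad\text{for $p=1,2$ and all measurable }A\subseteq\R^d .
\end{equation}

Let $S_0:=[-\frac12,\frac12)^m$. Halving all sides of a half-open cube splits it into $2^m$ \emph{children}. The \emph{dyadic cubes} are $S_0$ and its descendants. For a dyadic cube $S$ and a continuous $g:\R^m\to\R$, write $\|g\|_S:=\sup_S|g|$ and
\begin{align*}
A_S(g)&:=\{(\bm u,z)\in S\times\R: z\ge g(\bm u)\},&
w_S(g)&:=\min_{\ell\text{ affine}}\|g-\ell\|_S,\\
v_S(g)&:=2\lambda\,\vol(S)\,w_S(g),&
\Pi_S(g)&:=\sum_{T\subsetneq S,\ T\text{ dyadic}}\psi\big(v_T(g)\big).
\end{align*}
Thus $v_S(g)$ is $\lambda$ times the volume of the thinnest slab over $S$ that contains the graph of $g$. The first lemma shows that the deterministic penalty $\Pi_S$ pays for the fluctuations of $\nu$ at all scales below that of $S$.

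\begin{mylem}[Induction over cubes]\label{lem:induction}
There is a constant $\kappa$, depending only on $d$, with the following property. Let $S$ be a dyadic cube and let $\Gg$ be a finite nonempty family of continuous functions with $\Pi_S(g)<\infty$. Suppose that, for one affine function $\ell$, we have $\|g-\ell\|_S\le t$ for all $g\in\Gg$. Put $v:=2\lambda\,\vol(S)\,t$. Then
\[
Z(S,\Gg):=\max_{g\in\Gg}\big\{\nu(A_S(g))-\kappa\,\Pi_S(g)\big\}\quad\text{satisfies}\quad\E Z(S,\Gg)\le\kappa\,\psi(v).
\]
\end{mylem}

\begin{proof}
Each set $A_S(g)$ agrees with $A_S(\ell)$ outside the slab
\[
B:=\{(\bm u,z)\in S\times\R:|z-\ell(\bm u)|\le t\}.
\]
Moreover $\lambda\,\vol(B)=v$ and $\E\nu(A_S(\ell))=0$. So \eqref{eq:M} with $p=1$ gives
\[
\E Z(S,\Gg)\le2n\,\E\big[|\xi|\one_B(\bm X)\big]\le2v .
\]
This settles the case $v\le1$, provided that $\kappa\ge2$. Now let $v>1$. By induction on the least integer $q\ge0$ with $v\le(4/3)^q$, we may assume the lemma for all cubes and families whose parameter is at most $3v/4$.

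\medskip\noindent\emph{Splitting the family.}
For $g\in\Gg$ and a child $T$ of $S$, let $\ell_{g,T}$ be an affine function attaining $w_T(g)$. Then $w_T(g)\le t$, and hence $\|\ell_{g,T}-\ell\|_T\le2t$. After we divide by $t$ and rescale each child to the unit cube, the list $\big(\ell_{g,T}-\ell,\,w_T(g)\big)_T$ lies in a fixed bounded subset of a space of dimension $2^m(m+2)$. Put $\eta:=2^{-d-2}$. It follows that $\Gg$ can be split into at most $N=N(d)$ nonempty classes $\Gg_k$ such that, for $g,g'$ in the same class and every child $T$,
\begin{equation}\label{eq:class}
\|\ell_{g,T}-\ell_{g',T}\|_T\le\eta t\qquad\text{and}\qquad|w_T(g)-w_T(g')|\le\eta t .
\end{equation}
We take $\kappa:=2\sqrt N$ and set $Z_k:=Z(S,\Gg_k)-\nu(A_S(\ell))$.

\medskip\noindent\emph{The mean of $Z_k$.}
For each child $T$, let $g_T$ minimize $w_T$ over $\Gg_k$. Both $\nu(A_S(g))=\sum_T\nu(A_T(g))$ and $\Pi_S(g)=\sum_T\{\Pi_T(g)+\psi(v_T(g))\}$ are sums over the children, so
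\begin{equation}\label{eq:split}
Z(S,\Gg_k)\le\sum_T\big\{Z(T,\Gg_k)-\kappa\,\psi(v_T(g_T))\big\}.
\end{equation}
By~\eqref{eq:class}, every $g\in\Gg_k$ satisfies $\|g-\ell_{g_T,T}\|_T\le w_T(g_T)+2\eta t$. The pair $(T,\Gg_k)$ thus meets the hypothesis of the lemma with parameter
\[
v_T(g_T)+4^{-d}v\le(2^{-m}+4^{-d})\,v\le3v/4 .
\]
The induction hypothesis and the subadditivity of $\psi$ give
\[
\E Z(T,\Gg_k)\le\kappa\,\psi(v_T(g_T))+\kappa\,2^{-d}\sqrt v .
\]
There are $2^{d-1}$ children, so \eqref{eq:split} yields $\E Z_k\le\kappa\sqrt v/2$.

\medskip\noindent\emph{The variance of $Z_k$.}
For suitable deterministic numbers $c(g)$,
\[
Z_k=\max_{g\in\Gg_k}\Big\{\sum_{i=1}^n\xi_i\big(\one_{A_S(g)}-\one_{A_S(\ell)}\big)(\bm X_i)-c(g)\Big\}.
\]
Deleting the $i$th summand changes this maximum by at most $|\xi_i|\one_B(\bm X_i)$. Hence \eqref{eq:ES} and \eqref{eq:M} with $p=2$ give $\var(Z_k)\le v$.

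\medskip
Finally, $\max_kZ_k\le\max_k\E Z_k+\{\sum_k(Z_k-\E Z_k)^2\}^{1/2}$. By Jensen's inequality,
\[
\E Z(S,\Gg)=\E\max_kZ_k\le\kappa\sqrt v/2+\sqrt{Nv}=\kappa\,\psi(v).\qedhere
\]
\end{proof}

\begin{mylem}[The penalty of a convex function]\label{lem:penalty}
If $g:\R^m\to\R$ is convex and $\sqrt d$-Lipschitz, then $\Pi_{S_0}(g)\le C_d\Psi(\lambda)$.
\end{mylem}

\begin{proof}
Let $T$ be a dyadic cube with side $\delta=2^{-j}$ and center $\bm c$. Its vertices are $\bm c+\delta\bm e$ with $\bm e\in\{\pm\frac12\}^m$. If $\ell$ is a supporting affine function of $g$ at $\bm c$, then $g-\ell$ is nonnegative and convex, so its supremum over $T$ is its value at some vertex. Therefore
\[
w_T(g)\le\sum_{\bm e}(g-\ell)(\bm c+\delta\bm e)=\frac12\sum_{\bm e}\big\{g(\bm c+\delta\bm e)-2g(\bm c)+g(\bm c-\delta\bm e)\big\}.
\]
Fix $\bm e$. The centers of the cubes of side $\delta$ split into maximal strings $\bm c_0,\bm c_0+2\delta\bm e,\bm c_0+4\delta\bm e,\ldots$. Each string starts in a cube adjacent to one of $m$ facets of $S_0$, so there are at most $m\delta^{1-m}$ strings. Along a string, the terms in braces are some of the second differences of the convex sequence $k\mapsto g(\bm c_0+k\delta\bm e)$. All second differences of this sequence are nonnegative, and their sum telescopes to at most $2\sqrt d\,\delta\|\bm e\|\le d\delta$.

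Summing over strings and over $\bm e$ gives $\sum_Tw_T(g)\le C_d\delta^{2-m}$, where $T$ runs over the $2^{mj}$ cubes of side $\delta$. The average of $v_T(g)$ over these cubes is thus at most $C_d\lambda\delta^{m+2}$. By concavity,
\[
\sum_T\psi(v_T(g))\le2^{mj}\,\psi\big(C_d\,2^{-(m+2)j}\lambda\big).
\]
Now sum over $j$ and use~\eqref{eq:Psi}.
\end{proof}

\begin{myrem}[Measurability]\label{rem:meas}
The boundary of a convex set is Lebesgue null. Given the sample, a nonempty convex $K$ therefore contains a polytope that holds all its sample points and nearly all its $P_{\bm X}$-mass. A slightly larger polytope has rational vertices and no further sample points. For $K=\emptyset$, use a rational point outside the sample. So the supremum of $\nu$ over the convex subsets of an open convex set $U$ equals its supremum over the countably many nonempty rational polytopes in $U$. In particular it is measurable, and by monotone convergence it is enough to bound maxima over finite families of such polytopes.
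\end{myrem}

\begin{mylem}[Convex sets in a ball]\label{lem:ball}
If $\xi=0$ whenever $\|\bm X\|\ge\frac12$, then $\E\sup_K\nu(K)\le C_d\Psi(\lambda)$.
\end{mylem}

\begin{proof}
By Remark~\ref{rem:meas}, we may let $K$ range over finitely many nonempty polytopes in the ball $\{\|\bm x\|<\frac12\}$. Write $\R_+=[0,\infty)$. For any convex $K$ and any vector $\bm e$, the sets $K+\R_+\bm e$ and $K-\R_+\bm e$ have union $K+\R\bm e$ and intersection $K$. Thus
\[
\one_K=\one_{K+\R_+\bm e}+\one_{K-\R_+\bm e}-\one_{K+\R\bm e}.
\]
Applying this in each coordinate direction in turn gives
\[
\nu(K)=\sum_O\pm\,\nu(K+O),
\]
where $O$ runs over the $3^d$ products of $d$ factors from $\{\R_+,-\R_+,\R\}$ and the sign depends only on $O$. Our assumptions are unaffected by changing the sign of $\xi$ or by applying an orthogonal map to $\bm X$. It therefore suffices to bound $\E\max_K\nu(K+O)$ when every factor of $O$ is $\R_+$ or $\R$. If $O=\R^d$ this expectation is zero, so assume that some factor is $\R_+$.

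Use orthonormal coordinates $(\bm u,z)\in\R^m\times\R$ whose $z$-axis points along $(1,\ldots,1)$. The closed convex set $K+O$ is stable under adding $O$, and $O$ contains the cone $\{z\ge\sqrt d\,\|\bm u\|\}$. Also, one of the original coordinates is bounded below by $-\frac12$ on $K+O$. Hence $K+O=\{z\ge g_K(\bm u)\}$ for a finite, convex, $\sqrt d$-Lipschitz function $g_K$.

The point $(\bm 0,z)$ has all its original coordinates equal to $z/\sqrt d$. It lies in $K+O$ if $z\ge\sqrt d/2$, and does not if $z<-\sqrt d/2$. So $|g_K(\bm 0)|\le\sqrt d/2$ and $\|g_K\|_{S_0}\le d$. Since $\nu$ is carried by $S_0\times\R$, we have $\nu(K+O)=\nu(A_{S_0}(g_K))$. Lemma~\ref{lem:induction} with $\ell=0$ and $t=d$, together with Lemma~\ref{lem:penalty}, now gives
\[
\E\max_K\nu(K+O)\le\kappa\,\psi(2d\lambda)+\kappa\max_K\Pi_{S_0}(g_K)\le C_d\Psi(\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
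Write $\xi=\sum_{k\ge0}\xi^{[k]}$ with $\xi^{[k]}:=\xi\,\one\{2^k\le1+\|\bm X\|<2^{k+1}\}$. By~\eqref{eq:tail}, the pair $(2^{-k-2}\bm X,\xi^{[k]})$ satisfies~\eqref{eq:M} with $\lambda=4^d\,2^{-k(r-d)}C_f\theta n$. It also meets the hypothesis of Lemma~\ref{lem:ball}. Dilations preserve convexity, so that lemma and~\eqref{eq:Psi} give
\[
\E\sup_K\nu_\xi(K)\le\sum_{k\ge0}\E\sup_K\nu_{\xi^{[k]}}(K)\le C_d\,\Psi(C_f\theta n)\sum_{k\ge0}2^{-k(r-d)/2}.
\]
The series converges because $r>d$.
\end{proof}

\section{Proof of the claim in Example~\ref{ex:counter}}\label{sec:example}

In this section, constants (including those implicit in $\asymp$) depend only on $d$ and $\gamma$.

\medskip\noindent\emph{Construction.}
Choose $a>(d+1)/(d-1)$ and $0<b<a-1$ with $(a-1)/(a+b)\le\gamma$. This is possible because the ratio equals $2/(d+3)$ at $a=(d+1)/(d-1)$, $b=a-1$. Let $\alpha_k:=c_0k^{-a/(d+1)}$ for $k\ge1$. The series $\sum_k\alpha_k^{d-1}$ converges. If $c_0$ is small, a comparison of surface areas lets us pick unit vectors $\bm z_1,\bm z_2,\ldots$ successively, each at an angle greater than $2\alpha_j$ from every earlier $\bm z_j$.

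The half-spaces $H_k:=\{\bm x:\bm x^\top\bm z_k>\cos\alpha_k\}$ then cut disjoint caps from the unit ball, and $P_{\bm X}(H_k)\asymp\alpha_k^{d+1}\asymp k^{-a}$. The $k$th cap contains a cylinder of comparable volume. Let $W_k$ be this cylinder shrunk by the factor $\frac12$ about its center, and put $L_k:=k^b$.

Given $\bm X\in W_k$, draw $\varepsilon$ from $N(0,L_k^2)$ with probability $1/L_k$. In all other cases draw it from $N(0,1)$. Then $\varepsilon$ has a continuous density, $\E(\varepsilon|\bm X)=0$, $\E(|\varepsilon|\,|\bm X)\le2$, and $\E\varepsilon^2\le1+C\sum_kk^{b-a}<\infty$.

\medskip\noindent\emph{Lower bound.}
Let $k_n:=n^{1/(a+b)}$ and fix an integer $k\in[k_n,2k_n]$, so that $nk^{-a}\asymp L_k$. Put $V_j:=(1+|Y_j|)\one_{H_k}(\bm X_j)$. Then $\E\sum_jV_j\le C_1L_k$ for a constant $C_1$. The events
\[
E_i:=\Big\{\bm X_i\in W_k,\quad Y_i>(8C_1+1)L_k,\quad\sum_{j\ne i}V_j\le2C_1L_k\Big\},\qquad 1\le i\le n,
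\]
are disjoint. By independence and Markov's inequality, each has probability at least $cP_{\bm X}(W_k)/L_k\asymp1/n$. The probability of their union is therefore bounded below by a positive constant.

On $E_i$ we must have $\hphi(\bm X_i)\ge\frac12$. Suppose not, and raise $\hphi$ to $1$ on $H_k$. This intersects each lower level set below level $1$ with a half-space, so the new function is still in $\mathcal H_{d,1}$. For $\bm X_j\in H_k$, the $j$th squared residual changes by
\[
\big(1-\hphi(\bm X_j)\big)\big(1+\hphi(\bm X_j)-2Y_j\big).
\]
This is at most $4V_j$ for $j\ne i$, and at most $1-Y_i<-8C_1L_k$ for $j=i$. The total change is negative, contradicting~\eqref{eq:lse}.

On $E_i$, quasiconvexity now gives $\max\{\hphi(\bm X_i+\bm x),\hphi(\bm X_i-\bm x)\}\ge\frac12$ for every $\bm x$. So $\hphi\ge\frac12$ on at least half of the translate of $W_k$ centered at $\bm X_i$. That translate lies in the $k$th cap, and hence $\int_{H_k}\hphi^2\,\mathrm dP_{\bm X}\ge P_{\bm X}(W_k)/8$ on $\bigcup_iE_i$. Summing over $k$,
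\[
\E\,\Rc(\hphi)\ge c\sum_{k_n\le k\le2k_n}k^{-a}\asymp n^{-(a-1)/(a+b)}\ge n^{-\gamma},
\]
as claimed.\qed

\begin{myrem}[The rate under the weaker assumption]
For $d\ge4$ the exponent $2/(d+3)$ is exact. Assume in Theorem~\ref{thm:main} that $\|\E(|\varepsilon|\,|\bm X)\|_\infty$ and $\var(\varepsilon)$ are finite, in place of $\sigma$. In~\eqref{eq:basic}, split $t-Y$ into $t-\varphi(\bm X)$, $-\varepsilon\one\{|\varepsilon|\le M\}$ and $-\varepsilon\one\{|\varepsilon|>M\}$, where $M:=n^{2/(d+3)}$. The first part contributes $O(\rho_n)$ as before. Proposition~\ref{prop:convex} applies to the second part divided by $M$, with $\theta=O(1/M)$, so that part contributes $O((M/n)^{2/(d+1)})$. The third contributes $O(\E|\varepsilon|\one\{|\varepsilon|>M\})=O(1/M)$. The oracle inequality thus holds with remainder $O(n^{-2/(d+3)})$, and by Example~\ref{ex:counter} no larger exponent is possible.
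\end{myrem}

\end{document}
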